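\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Global Convergence of Stochastic Policy Gradient in Convex Control for Kernels with Exponential Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Stochastic policy gradient ascent in a reproducing kernel Hilbert space (RKHS) is known to drive the gradient of the expected discounted reward to zero. We ask whether it finds an optimal policy, and show that the answer depends on the kernel. We consider systems on a compact convex state space with smooth additive noise, a positive initial density, and a reward that penalizes large actions. Exploration is Gaussian with fixed covariance, and the steps are of Robbins--Monro type, normalized by the size of the policy. There are three results. (i) If the spectral density of the kernel decays exponentially and regularly, as for the rational quadratic kernel, then almost surely the iterates satisfy Pontryagin's adjoint equation in the limit along a subsequence. A vanishing gradient does not imply this. (ii) If moreover the discounted adjoint recursion is a contraction and the Hamiltonian is concave, the reward converges almost surely to the global optimum from every initial policy. This covers stable linear systems with saturated inputs and convex costs, when commands beyond the saturation level are sufficiently penalized. (iii) Such problems can have spurious local maxima. On one of them, an infinitely differentiable universal kernel leaves the same algorithm, suitably initialized, at a suboptimal value with probability arbitrarily close to one. The results are asymptotic. The Gaussian kernel is covered only after mixing it with a rational quadratic kernel of arbitrarily small weight.
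\end{abstract}

\section{Introduction}

Policy gradient methods solve a Markov decision process by moving a feedback law along sampled gradients of its expected reward \cite{sutton}. They need no model of the system, and they apply to continuous states and actions. Since the optimal feedback of a constrained or nonlinear system rarely has a known parametric form, it is attractive to search for it in a reproducing kernel Hilbert space (RKHS) \cite{lever}. If the kernel is universal, this space approximates every continuous policy.

Paternain, Bazerque, Small and Ribeiro \cite{source} gave an unbiased estimate of the RKHS policy gradient. They proved that stochastic ascent drives the gradient to zero with probability one, and they showed how to prune the representation. The purpose of a rich policy space, however, is to reach the optimal reward. Neither their result nor its second order counterpart for parametric policies \cite{zhang} says whether this happens.

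Global guarantees usually come from a landscape without spurious stationary points. This is so for linear policies in linear quadratic control \cite{fazel}, for finite decision processes \cite{agarwal}, and for certain entropy regularized softmax policies \cite{chen26}. Bhandari and Russo \cite{bhandari} give a general criterion. In infinite horizon it requires a policy class that is closed under policy improvement, and a one-step improvement problem without suboptimal stationary points. Beyond linear quadratic control, there are guarantees for nearly linear systems initialized at the linear solution \cite{qu,han}. There are also guarantees for pointwise updates of nonlinear feedback under conditions such as a short horizon or a strong action penalty \cite{reisinger}. Some restriction is needed. Chen and Agazzi \cite{agazzi} showed that a nonlinear policy class can create local optima even in linear quadratic control, and they proposed a continuation in the discount factor to avoid them.

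This paper shows that, for suitable kernels, the ascent of \cite{source} escapes such optima by itself. We work with systems that have smooth additive noise, a positive initial density on a compact state space, and a reward that penalizes large actions (Assumption \ref{as_model}). Because the reward is unbounded, we normalize the step by the size of the policy. The results are as follows.
\begin{itemize}
\item[(i)] For kernels with exponential spectrum (Assumption \ref{as_kernel}), the iterates almost surely satisfy the adjoint equation of optimal control in the limit along a subsequence (Theorem \ref{thm_adjoint}). No convexity is assumed.
\item[(ii)] For these kernels, and for problems with a contractive adjoint recursion and a concave Hamiltonian (Assumption \ref{as_concave}), the reward converges almost surely to its global optimum (Theorem \ref{thm_global}). The optimum is over all nonanticipative controls with the same exploration noise. The initial policy is arbitrary, there is no weight decay or entropy term, and the optimal policy need not lie in the RKHS.
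\item[(iii)] Some problems in this class have almost stationary policies that are far from optimal. The conclusion of (ii) fails on one of them for a smooth universal kernel (Theorem \ref{thm_trap}).
\end{itemize}

The obstacle is a policy that jumps between two actions, each locally optimal for the policy's own Q-function. No small change of the actions improves it. What does improve it is moving the jump, that is, replacing $h(s)$ by $h(s+\xi(s))$ for a small vector field $\xi$. These are the inner variations of the calculus of variations, which underlie the Weierstrass--Erdmann corner conditions \cite{giaquinta}. The direction of such a variation is $Dh\,\xi$. Its norm grows as the policy steepens, so a small gradient does not control it.

To obtain (i), we show that with an exponential spectrum differentiation increases the norm of the accumulated gradients by at most a factor of order $\log\tau$, where $\tau$ is the sum of the step sizes. Hardy's inequality and the divergence of $\int d\tau/(\tau\log\tau)$ show that the gradient is infinitely often small enough to absorb this factor (Section \ref{sec_adjoint}).

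To obtain (ii), we adapt Mangasarian's sufficiency argument \cite{mangasarian} so that it tolerates errors in the optimality conditions and does not need the policies to converge (Section \ref{sec_global_proof}). To obtain (iii), we design a kernel that sharpens a jump before it is able to move it (Section \ref{sec_trap}).

\section{Problem Formulation}

Let the state space $\cS\subset\R^n$ be a compact ellipsoid or convex polytope with nonempty interior, and let the action space be $\R^p$. A policy is a bounded measurable map $h:\cS\to\R^p$. Under $h$ the system evolves as
\begin{equation}\label{eq_system}
a_t=h(s_t)+z_t,\qquad s_{t+1}=f(s_t,a_t)+w_t .
\end{equation}
Here $z_t\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, the noise $w_t$ has density $\varphi$, and $s_0$ has density $p_0$. All these variables are independent. Given a reward $r$ and a discount factor $\gamma\in(0,1)$, the objective is
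\begin{equation}
U(h)=\E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\Big].
\end{equation}
We write $U^*$ for the supremum of this expectation when $h(s_t)$ is replaced by an arbitrary function of the past.

Throughout, $c$ and $C$ are positive constants that may change from line to line. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ and the pairing $\langle\mu,v\rangle=\int_\cS\mu^\top v\,ds$ refer to Lebesgue measure, and $\|\cdot\|_\infty$ is the supremum norm.

\begin{assumption}\label{as_model}
(a) The density $p_0\in C^1(\cS)$ is strictly positive, and $\varphi\in C^1(\R^n)$ has compact support.

(b) The map $f$ is Lipschitz, with values in a compact set $\cY$ such that $\cY+\supp\varphi$ lies in the interior of $\cS$. The derivatives $\partial_sf$ and $\partial_sr$ are bounded and continuous on $\cS\times\R^p$.

(c) The reward satisfies $r(s,a)\le C-c|a|$ and
\[
|r(s,a)-r(s,a')|\le C(1+|a|+|a'|)\,|a-a'| .
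\]
\end{assumption}

Part (c) allows quadratic action costs and replaces the bounded rewards of \cite{source}. The learner knows none of $f$, $r$, $\varphi$, $p_0$.

Let $V_h(s)$ be the expected discounted reward from $s_0=s$, and define
\begin{align}
W_h(y)&=\int_\cS V_h(s)\varphi(s-y)\,ds,\label{eq_W}\\
Q(s,a;h)&=r(s,a)+\gamma W_h(f(s,a)),\\
q_h(s,u)&=\E\,Q(s,u+z;h),\qquad z\sim\mathcal N(0,\Sigma).
\end{align}
Bellman's equation reads $V_h(s)=q_h(s,h(s))$. The symbols $\partial_sq_h$ and $\partial_uq_h$ always denote partial derivatives. Let $\rho_h$ be the sum over $t$ of $\gamma^t$ times the density of $s_t$, and set
\begin{equation}
\mu_h(s)=\rho_h(s)\,\partial_uq_h(s,h(s)).
\end{equation}

Let $\kappa$ be a continuous positive semidefinite scalar kernel with $\kappa(s,s)\le1$. Let $\cH$ be the space of maps $\cS\to\R^p$ whose coordinates lie in its RKHS, so that $\|v\|_\infty\le\|v\|_\cH$. The kernel is \emph{universal} if $\cH$ is dense in $C(\cS;\R^p)$. The policy gradient theorem takes the following form, which also follows from Lemma \ref{lem_smooth} in the Appendix.

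\begin{proposition}[\cite{sutton,lever}]
Under Assumption \ref{as_model}, the derivative of $U$ at $h$ in a bounded direction $v$ is $\langle\mu_h,v\rangle$. For $v\in\cH$ it equals $\langle\nabla U(h),v\rangle_\cH$, where
\begin{equation}
\nabla U(h)=K\mu_h:=\int_\cS\kappa(s,\cdot)\mu_h(s)\,ds .
\end{equation}
\end{proposition}

Our positive results concern the following kernels.

\begin{assumption}[Exponential spectrum]\label{as_kernel}
The kernel has the form $\kappa(s,s')=\int e^{i\omega^\top(s-s')}\nu(\omega)\,d\omega$, where $\nu$ is a positive even probability density with $\int e^{c|\omega|}\nu(\omega)\,d\omega<\infty$ and
\begin{equation}\label{eq_shift}
\nu(\omega)\le Ce^{C|\theta|}\nu(\omega+\theta)\quad\text{for }|\omega|\ge1,\ \theta\in\R^n .
\end{equation}
\end{assumption}

The main example is the rational quadratic, or inverse multiquadric, kernel
\begin{equation}\label{eq_rq}
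\kappa(s,s')=\big(1+|s-s'|^2/\ell^2\big)^{-\beta},\qquad \beta,\ell>0 .
\end{equation}
Its spectral density is a power of $|\omega|$ times a modified Bessel function \cite{wendland}. It is bounded below on $|\omega|\le1$ and comparable to $|\omega|^{\beta-(n+1)/2}e^{-\ell|\omega|}$ on $|\omega|\ge1$. The Gaussian kernel violates \eqref{eq_shift}. Any mixture of a Gaussian kernel with \eqref{eq_rq} that gives positive weight to the latter satisfies the assumption.

\section{Stochastic Policy Gradient and the Adjoint Equation}

We use the gradient estimate of \cite{source}. Draw $T$ with $P(T=t)=(1-\gamma)\gamma^t$, run \eqref{eq_system} up to $s_T$, and draw $z\sim\mathcal N(0,\Sigma)$. Start one rollout from $s_T$ with first action $h(s_T)+z$ and another with first action $h(s_T)-z$. In each, add the rewards from time $0$ through an independent copy of $T$. Call the sums $\hat Q^+$ and $\hat Q^-$, and set
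\begin{equation}\label{eq_estimate}
\hat\nabla U(h)=\frac{\hat Q^+-\hat Q^-}{2(1-\gamma)}\,\kappa(s_T,\cdot)\,\Sigma^{-1}z .
\end{equation}
In \cite{source} the sums carry a factor $1-\gamma$, which only rescales the step.

The state $s_T$ has density $(1-\gamma)\rho_h$. Given $s_T$ and $z$, the sums have means $Q(s_T,h(s_T)\pm z;h)$. Also $\E[Q(s,u+z;h)\Sigma^{-1}z]=\partial_uq_h(s,u)$ and $|r(s,a)|\le C(1+|a|^2)$. Hence
\begin{equation}\label{eq_moments}
\E\hat\nabla U(h)=\nabla U(h),\quad \E\|\hat\nabla U(h)\|_\cH^4\le C(1+\|h\|_\infty)^8 .
\end{equation}

Fix numbers $\alpha_k\in(0,1]$ with
\begin{equation}\label{eq_steps}
\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty .
\end{equation}
Starting from any $h_0\in\cH$, the algorithm is
\begin{equation}\label{eq_update}
h_{k+1}=h_k+\eta_k\hat\nabla U(h_k)+b_k,\qquad \eta_k=\alpha_k/N_k^3,
\end{equation}
where $N_k=1+\|h_k\|_\infty$. The term $b_k$ is an optional pruning error, such as that of the matching pursuit step in \cite{source}. It may depend on all samples drawn so far, and must satisfy $\|b_k\|_\cH\le\alpha_k\eta_k$. Theorems \ref{thm_adjoint} and \ref{thm_global} hold with the same proofs for $N_k=1+\|h_k\|_\cH$, which is easier to compute.

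To state the first result, define the Hamiltonian
\begin{equation}
H(s,a,\lambda)=r(s,a)+\gamma\lambda^\top f(s,a)
\end{equation}
and, for $y\in\cY$, the residual
\begin{equation}\label{eq_residual}
\cE_h(y)=\nabla W_h(y)-\int_\cS\partial_sq_h(s,h(s))\,\varphi(s-y)\,ds .
\end{equation}
Along a trajectory, put $y_t=f(s_t,a_t)$ and $\lambda_t=\nabla W_h(y_t)$. Then \eqref{eq_residual} says that
\[
\lambda_t=\E\big[\partial_sH(s_{t+1},a_{t+1},\lambda_{t+1})\,\big|\,s_t,a_t\big]+\cE_h(y_t).
\]
Thus $\cE_h$ is the error in Pontryagin's adjoint equation.

\begin{theorem}\label{thm_adjoint}
Let Assumptions \ref{as_model} and \ref{as_kernel} hold, and let $h_k$ be given by \eqref{eq_update}. With probability one, $U(h_k)$ converges to a finite limit, and there is a subsequence along which
\begin{equation}\label{eq_pontryagin}
\sup_{y\in\cY}|\cE_{h_k}(y)|\to0,\qquad \sup_{g\in\mathcal G}|\langle\mu_{h_k},g-h_k\rangle|\to0
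\end{equation}
for every compact set $\mathcal G\subset C(\cS;\R^p)$.
\end{theorem}
\begin{proof}
See Section \ref{sec_adjoint}.
\end{proof}

\section{Convergence Analysis for the Adjoint Equation}\label{sec_adjoint}

We begin with a supermartingale argument of the kind used in \cite{source,robbins}. It holds for every kernel. Let $\cF_k$ be generated by the samples used before iteration $k$. Write $\mu_k=\mu_{h_k}$ and
\[
\tau_k=\sum_{j<k}\eta_j,\qquad x_k=\sum_{j<k}\eta_j\nabla U(h_j),\qquad v_k=h_k-x_k .
\]

\begin{lemma}\label{lem_sa}
Under Assumption \ref{as_model},
\begin{equation}\label{eq_ascent}
U(h_{k+1})-U(h_k)=\eta_k\|\nabla U(h_k)\|_\cH^2+m_k+\zeta_k,
\end{equation}
where $\E[m_k|\cF_k]=0$ and, with $C$ independent of the kernel,
\begin{equation}\label{eq_errors}
\E\big[N_k^{-2}m_k^2+|\zeta_k|+\|h_{k+1}-h_k\|_\infty^2\,\big|\,\cF_k\big]\le C\alpha_k^2 .
\end{equation}
With probability one, $U(h_k)$ has a finite limit, $v_k$ converges in $\cH$, $\tau_k\to\infty$, and $\sum_k\eta_k\|\nabla U(h_k)\|_\cH^2<\infty$.
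\end{lemma}
\begin{proof}
By \eqref{eq_moments}, $\E[\|h_{k+1}-h_k\|_\cH^4|\cF_k]\le C\alpha_k^4N_k^{-4}$. Put $m_k=\eta_k\langle\mu_k,\hat\nabla U(h_k)-\nabla U(h_k)\rangle$. Then $\zeta_k$ is $\langle\mu_k,b_k\rangle$ plus the Taylor remainder of $U$, and \eqref{eq_errors} follows from Lemma \ref{lem_smooth}(b).

Since $U$ is bounded above, the sequence
\[
\sup U-U(h_k)+\sum_{j<k}\eta_j\|\nabla U(h_j)\|_\cH^2+C\sum_{j\ge k}\alpha_j^2
\]
is a nonnegative supermartingale and converges almost surely. The sum of squared gradients is therefore finite, and $U(h_k)$ converges.

The sequence $v_k-h_0-\sum_{j<k}b_j$ is a martingale in $\cH$ whose increments have second moments at most $C\alpha_k^2$. It converges, and so does $\sum_jb_j$. Finally, suppose $\tau_k$ is bounded. Then $x_k$ is bounded by the Cauchy--Schwarz inequality, hence so is $N_k$. This gives $\eta_k\ge c\alpha_k$, which contradicts \eqref{eq_steps}.
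\end{proof}

For the rest of the section we fix a sample path on which these conclusions hold, and allow constants to depend on it. The next lemma strengthens the statement that the gradient becomes small.

\begin{lemma}\label{lem_hardy}
There is a subsequence along which
\begin{equation}\label{eq_hardy}
\|\nabla U(h_k)\|_\cH\,(1+\|x_k\|_\cH)\log\tau_k\to0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\sigma(t)=\|\nabla U(h_k)\|_\cH$ for $t\in[\tau_k,\tau_{k+1})$, and let $\bar\sigma(t)=\int_0^t\sigma$. Then $\sigma\in L^2(0,\infty)$ and $\|x_k\|_\cH\le\bar\sigma(\tau_k)$. Hardy's inequality \cite[Thm.~327]{hardy} states that $\|\bar\sigma(t)/t\|_{L^2}\le2\|\sigma\|_{L^2}$. Consequently
\[
\int_1^\infty\frac{\sigma(t)(1+\bar\sigma(t))}{t}\,dt\le\|\sigma\|_{L^2}+2\|\sigma\|_{L^2}^2<\infty .
\]
If the left side of \eqref{eq_hardy} were at least $c$ for all large $k$, the integrand would be at least $c/(t\log t)$ for all large $t$. The integral would then diverge.
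\end{proof}

We now turn to inner variations. For a $C^1$ policy $h$ with Jacobian $Dh$, and a field $\xi\in C^1(\cS;\R^n)$ that vanishes on $\partial\cS$, define
\[
I_h(\xi)=\langle\mu_h,Dh\,\xi\rangle .
\]
Differentiating Bellman's equation gives $\nabla V_h=\partial_sq_h+Dh^\top\partial_uq_h$, with the partial derivatives evaluated at $(s,h(s))$. Integration by parts then yields
\begin{equation}\label{eq_inner}
I_h(\xi)=-\int_\cS V_h\operatorname{div}(\rho_h\xi)\,ds-\int_\cS\rho_h\,\xi^\top\partial_sq_h\,ds .
\end{equation}
The right side contains no derivative of $h$. Since $U(h_k)$ is bounded below, Lemmas \ref{lem_smooth}(a) and \ref{lem_level} give, for all $k$,
\begin{equation}\label{eq_apriori}
\|\mu_k\|_1\le C,\qquad|I_{h_k}(\xi)|\le C\|\xi\|_{C^1}.
\end{equation}

We will use the following fact twice. If uniformly bounded linear functionals tend to zero on a set, they tend to zero uniformly on every compact subset of its closure. All limits below are along the subsequence of Lemma \ref{lem_hardy}.

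\emph{The second limit in \eqref{eq_pontryagin}.} For $g\in\cH$ we have $|\langle\mu_k,g\rangle|\le\|\nabla U(h_k)\|_\cH\|g\|_\cH\to0$. The kernel is universal by Lemma \ref{lem_kernel}(b), so \eqref{eq_apriori} implies
\begin{equation}\label{eq_weak}
\langle\mu_k,g\rangle\to0\ \text{ uniformly on compact sets of }C(\cS;\R^p).
\end{equation}
This applies to the convergent sequence $v_k$. Moreover $\langle\mu_k,x_k\rangle\to0$ by \eqref{eq_hardy}. Hence $\langle\mu_k,h_k\rangle\to0$, and the second limit follows.

\emph{Inner variations vanish.} By the shape of $\cS$, there is a polynomial $\pi$ that is positive in the interior and zero on $\partial\cS$. Consider a field $\xi(s)=\pi(s)e^{-|s|^2}P(s)$, where $P$ has polynomial coordinates.

We have $x_k=K(\sum_{j<k}\eta_j\mu_j)$, and the function in parentheses has $L^1$ norm at most $C\tau_k$. Parts (b) and (c) of Lemma \ref{lem_kernel} therefore give, for large $k$,
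\[
\|Dx_k\,\xi\|_\cH\le C_\xi\,(1+\|x_k\|_\cH)\log\tau_k .
\]
By \eqref{eq_hardy}, $\langle\mu_k,Dx_k\,\xi\rangle\to0$. By Lemma \ref{lem_kernel}(a), $v_k$ converges in $C^1(\cS)$, so \eqref{eq_weak} gives $\langle\mu_k,Dv_k\,\xi\rangle\to0$. Thus $I_{h_k}(\xi)\to0$.

The $C^1$ closure of these fields contains every $C^1$ field with compact support in the interior of $\cS$. Indeed, the quotient of such a field by $\pi e^{-|s|^2}$ extends by zero to a $C^1$ map on $\R^n$, which polynomials approximate in $C^1(\cS)$.

\emph{The first limit in \eqref{eq_pontryagin}.} Let $\mathbf e_i$ be a coordinate vector, and consider the fields
\[
\xi_{i,y,h}(s)=\mathbf e_i\,\varphi(s-y)/\rho_h(s),\qquad y\in\cY,\ h\text{ a policy}.
\]
They are supported in $\cY+\supp\varphi$. By Lemma \ref{lem_smooth}(a) they form a relatively compact set in $C^1$. By \eqref{eq_apriori}, $I_{h_k}\to0$ uniformly on this set. Substituting $\xi_{i,y,h}$ in \eqref{eq_inner} and differentiating \eqref{eq_W} gives
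\[
I_h(\xi_{i,y,h})=\mathbf e_i^\top\cE_h(y).
\]
Taking $h=h_k$ completes the proof of Theorem \ref{thm_adjoint}. \hfill$\square$

\section{Global Optimality in Convex Control}

Pontryagin's conditions are sufficient for optimality when the Hamiltonian is concave \cite{mangasarian}. We need concavity only for costates of the size that the adjoint equation permits.

\begin{assumption}\label{as_concave}
There are a norm $|\cdot|_*$ on $\R^n$ and constants $L_r\ge0$, $0\le L_f<1/\gamma$ and $\Lambda>L_r/(1-\gamma L_f)$ such that:

(a) $|\partial_sr|_*\le L_r$, and $|\partial_sf^\top\lambda|_*\le L_f|\lambda|_*$ for all $\lambda$.

(b) $H(\cdot,\cdot,\lambda)$ is concave on $\cS\times\R^p$ whenever $|\lambda|_*\le\Lambda$.
\end{assumption}

This is a condition on $f$ and $r$ alone. It does not make $U$ concave, and $q_h(s,\cdot)$ may have several local maxima (Section \ref{sec_trap}). Let $V^*$ be the optimal value function, and define $q^*$ from $V^*$ as $q_h$ was defined from $V_h$. Let $A^*(s)$ be the set of maximizers of $q^*(s,\cdot)$.

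\begin{theorem}\label{thm_global}
Let Assumptions \ref{as_model}, \ref{as_kernel} and \ref{as_concave} hold. For every $h_0\in\cH$, the iterates \eqref{eq_update} satisfy, with probability one,
\[
U(h_k)\to U^*,\qquad\int_\cS\dist\big(h_k(s),A^*(s)\big)\,ds\to0 .
\]
In particular, if the optimal action is unique at almost every state, $h_k$ converges in $L^1$ to the optimal policy.
\end{theorem}
\begin{proof}
See Section \ref{sec_global_proof}.
\end{proof}

\subsection{Linear systems with input constraints}

The basic problem with a nonlinear optimal feedback is the regulation of a linear system whose inputs saturate. Let $\sat$ clip each coordinate to $[-1,1]$, and consider
\begin{equation}\label{eq_linear}
\begin{aligned}
f(s,a)&=As+B\sat(a),\\
r(s,a)&=-c_s(s)-c_a(a)-M\textstyle\sum_i(|a_i|-1)_+ .
\end{aligned}
\end{equation}
Suppose that $A$ has spectral radius below one, and choose a quadratic norm in which $\|A\|<1$. Let $\cS$ be a ball of this norm, large enough that $A\cS+B[-1,1]^p+\supp\varphi$ lies in its interior.

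\begin{corollary}\label{cor_linear}
In \eqref{eq_linear}, let $c_s$ be convex and $C^1$, and let $c_a$ be convex and nonnegative with at most quadratic growth. Let Assumptions \ref{as_model}(a) and \ref{as_kernel} hold. Let $|\cdot|_*$ be the dual norm, and suppose that
\begin{equation}\label{eq_penalty}
M>\frac{\gamma\max_\cS|\nabla c_s|_*}{1-\gamma\|A\|}\,\max_{|\lambda|_*\le1}\max_i|(B^\top\lambda)_i| .
\end{equation}
Then the conclusions of Theorem \ref{thm_global} hold.
\end{corollary}
\begin{proof}
Parts (b) and (c) of Assumption \ref{as_model} hold because $M>0$ and a convex function of quadratic growth has subgradients of linear growth. Take $L_r=\max_\cS|\nabla c_s|_*$ and $L_f=\|A\|$. With $\theta=\gamma B^\top\lambda$, the Hamiltonian equals $-c_s(s)-c_a(a)+\gamma\lambda^\top(As+Ba)$ minus
\[
\sum_i\big[(M+\theta_i)(a_i-1)_++(M-\theta_i)(-a_i-1)_+\big].
\]
This sum is convex if $|\theta_i|\le M$ for all $i$. By \eqref{eq_penalty}, that holds on $|\lambda|_*\le\Lambda$ for some $\Lambda>L_r/(1-\gamma L_f)$.
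\end{proof}

\subsection{Sparse representations}

The pruning budget in \eqref{eq_update} is compatible with a small dictionary. Under Assumption \ref{as_kernel}, $s\mapsto\kappa(s,\cdot)$ is an analytic map from a complex strip around $\R^n$ into the complexified RKHS. Its tensor Chebyshev interpolant of degree $m$ on a cube containing $\cS$ therefore has error at most $Ce^{-cm}$ \cite{trefethen}. The interpolant is a combination of kernels centered at the nodes, and the grids with $m=1,2,4,\dots$ are nested.

Replace $\kappa(s_T,\cdot)$ in \eqref{eq_estimate} by the coarsest such interpolant that meets the budget. Almost surely $N_k=O(k)$ by Lemma \ref{lem_sa}. By \eqref{eq_moments} and the Borel--Cantelli lemma, $\|\hat\nabla U(h_k)\|_\cH\le kN_k^2$ for large $k$. Hence, if $h_0=0$ and $\alpha_k\ge c/(k+1)$, Theorem \ref{thm_global} holds with policies $h_k$ that almost surely use $O((\log k)^n)$ kernels.

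\section{Convergence Analysis for Convex Control}\label{sec_global_proof}

We first bound the advantage of a continuous policy over $h$ by the two quantities in \eqref{eq_pontryagin}.

\begin{lemma}\label{lem_verify}
Let Assumptions \ref{as_model} and \ref{as_concave} hold, and let $g$ be a continuous policy. There is a compact set $\mathcal G\subset C(\cS;\R^p)$ such that every policy $h$ with $\sup_\cY|\nabla W_h|_*\le\Lambda$ satisfies
\[
U(g)-U(h)\le C\sup_\cY|\cE_h|+\sup_{g'\in\mathcal G}\langle\mu_h,g'-h\rangle .
\]
\end{lemma}
\begin{proof}
Run \eqref{eq_system} under $h$ and under $g$ with the same $s_0$, $z_t$ and $w_t$, and mark the second trajectory with primes. Put $d_t=s_t'-s_t$ and $\lambda_t=\nabla W_h(y_t)$. Then $d_0=0$ and $d_{t+1}=y_t'-y_t$.

Almost surely $s_t$ is an interior point, and the locally Lipschitz maps $f(s_t,\cdot)$ and $r(s_t,\cdot)$ are differentiable at $a_t$. Concavity of $H(\cdot,\cdot,\lambda_t)$ gives
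\begin{multline*}
r(s_t',a_t')-r(s_t,a_t)+\gamma\lambda_t^\top d_{t+1}\\
\le\partial_sH^\top d_t+\partial_aH^\top\big(g(s_t')-h(s_t)\big),
\end{multline*}
with the derivatives evaluated at $(s_t,a_t,\lambda_t)$. By the chain rule, these are the partial derivatives of $Q(\cdot,\cdot;h)$ at $(s_t,a_t)$. Averaging over $z_t$, which is independent of $(s_t,s_t')$, turns them into $\partial_sq_h$ and $\partial_uq_h$ at $(s_t,h(s_t))$.

Since $w_t$ is independent of $(y_t,y_t')$, definition \eqref{eq_residual} gives
\[
\E\big[\partial_sq_h(s_{t+1},h(s_{t+1}))^\top d_{t+1}\big]=\E\big[(\lambda_t-\cE_h(y_t))^\top d_{t+1}\big].
\]
Multiply the concavity inequality by $\gamma^t$, take expectations, and sum. The terms in $\lambda_t$ cancel, leaving
\[
U(g)-U(h)\le-\sum_{t\ge0}\gamma^{t+1}\E[\cE_h(y_t)^\top d_{t+1}]+\langle\mu_h,g_h-h\rangle,
\]
where
\[
g_h(s)=\frac{p_0(s)g(s)+\sum_{t\ge0}\gamma^{t+1}\E[\varphi(s-y_t)g(s+d_{t+1})]}{\rho_h(s)} .
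\]
Here $g$ has been extended to a bounded uniformly continuous map on $\R^n$. The numerators and the functions $1/\rho_h$ are bounded and equicontinuous, uniformly in $h$. So the functions $g_h$ lie in one compact set. Since $|d_{t+1}|\le\operatorname{diam}\cS$, the lemma follows.
\end{proof}

We now prove Theorem \ref{thm_global}. We have $\partial_sq_h=\E[\partial_sr+\gamma\,\partial_sf^\top\nabla W_h(f)]$. With \eqref{eq_residual} and Assumption \ref{as_concave}(a), this gives
\[
(1-\gamma L_f)\sup_\cY|\nabla W_h|_*\le L_r+\sup_\cY|\cE_h|_* .
\]
So Lemma \ref{lem_verify} eventually applies along the subsequence of Theorem \ref{thm_adjoint}. The whole sequence $U(h_k)$ converges. Therefore, with probability one,
\begin{equation}\label{eq_dominates}
\lim_kU(h_k)\ge U(g)\quad\text{for every continuous policy }g .
\end{equation}

It remains to compare continuous policies with $U^*$. Regard the mean $u$ as the action. The one-step reward $\E\,r(s,u+z)$ is continuous and bounded above, with compact superlevel sets in $u$. The transition law is continuous in total variation, and the zero policy has bounded value. Under these conditions $V^*(s)=\max_uq^*(s,u)$, and a measurable maximizer $g^*$ exists and is optimal among nonanticipative controls \cite[Thm.~4.2.3]{hernandez}.

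The function $V^*$ is bounded. Hence the gap $G(s,u)=V^*(s)-q^*(s,u)$ satisfies $G(s,u)\ge c|u|-C$, and $g^*$ is bounded. Telescoping $V^*$ along a trajectory gives, for every policy $h$,
\begin{equation}\label{eq_gap}
U^*-U(h)=\int_\cS\rho_h(s)\,G(s,h(s))\,ds,
\end{equation}
where $G\ge0$ and $c\le\rho_h\le C$. Take uniformly bounded continuous policies that converge to $g^*$ almost everywhere. By \eqref{eq_gap} their values tend to $U^*$. With \eqref{eq_dominates}, this proves $U(h_k)\to U^*$.

By \eqref{eq_gap}, $G(\cdot,h_k(\cdot))\to0$ in $L^1$. Every subsequence has a further subsequence along which this convergence holds almost everywhere. Along it $\dist(h_k(s),A^*(s))\to0$ almost everywhere, since $G(s,\cdot)$ is continuous and coercive. These distances are at most $C(1+G(s,h_k(s)))$, so they are uniformly integrable. They therefore tend to zero in $L^1$. \hfill$\square$

\section{A Smooth Universal Kernel That Fails}\label{sec_trap}

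Theorem \ref{thm_global} follows neither from the vanishing of the gradient nor from the richness of the policy space.

\begin{theorem}\label{thm_trap}
For every $\gamma\in(0,1)$ there are a problem with $n=p=1$ that satisfies Assumptions \ref{as_model} and \ref{as_concave}, and a smooth policy $h_0$, such that:

(a) For every universal kernel there is a sequence in $\cH$ along which $\|\nabla U\|_\cH\to0$ and $U\le U^*-1$.

(b) For all steps satisfying \eqref{eq_steps} and every $\epsilon\in(0,1)$, there is an infinitely differentiable universal kernel with $h_0\in\cH$ for which the iterates \eqref{eq_update}, with $b_k=0$, satisfy
\[
P\big(\lim_kU(h_k)\le U^*-1\big)\ge1-\epsilon .
\]
\end{theorem}

The kernel in (b) is not claimed to be translation invariant. The proof occupies the rest of this section.

\subsection{A spurious policy}

Let $R$ be large, $\cS=[-R-4,R+4]$ and $\Sigma=1$. Let $p_0$ be uniform, and let $\varphi$ be any $C^1$ density supported in $[-1,1]$. Let $f(s,a)$ be $a$ clipped to $[-R-2,R+2]$, and let
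\[
r(s,a)=-a^2-(|a|-R-2)_+ .
\]
Assumption \ref{as_model} holds. As in Corollary \ref{cor_linear}, Assumption \ref{as_concave} holds with $L_r=L_f=0$ and $\Lambda=1$. The function $q_h$ does not depend on $s$, and we drop that argument.

The mean cost $\chi(u)=-\E\,r(s,u+z)$ is even, with $2\le\chi''\le C$ and $|\chi'(u)|\le2|u|+1$. So the zero policy is optimal, and
\begin{equation}\label{eq_loss}
U^*-U(h)\ge\int_\cS p_0\,h^2\,ds .
\end{equation}

We construct a policy that takes an expensive action on $I=[3,R]$ in order to jump over $I$. The probability of landing in $I$ is $p_I(u)=P(u+z+w\in I)$, since clipping does not affect this event. The standard normal density $\mathsf n$ is convex outside $(-1,1)$. Hence $p_I$ is convex on $(-\infty,1]$ and on $[R+2,\infty)$. For $J\ge0$, the function
\[
q^J=-\chi-\gamma Jp_I
\]
thus has second derivative at most $-2$ on both half-lines. Let $u_0(J)$ and $u_1(J)$ be its respective maximizers on them.

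Each of the two maxima is a supremum of affine functions of $J$ with slopes in $[-\gamma,0]$. So $J\mapsto q^J(u_0(J))-q^J(u_1(J))$ is $\gamma$-Lipschitz. Its value at zero is at least $R^2$, so it has a fixed point $J\ge R^2/2$. We fix this $J$.

Since $p_I'(0)\ge0$, we have $u_0\le0$. For large $R$,
\[
(q^J)'(R+2)\ge\gamma J\big(\mathsf n(3)-\mathsf n(R-2)\big)-2R-5>0,
\]
so $u_1>R+2$. Both points are therefore nondegenerate local maxima of $q^J$ on $\R$.

Let $\bar h$ equal $u_1$ on $I$ and $u_0$ elsewhere. By the choice of $J$, the function $q^J(u_0)/(1-\gamma)-J\mathbf 1_I$ solves Bellman's equation for $\bar h$. Hence $q_{\bar h}$ equals $q^J$ plus a constant, and $\mu_{\bar h}=0$. By \eqref{eq_loss}, $U(\bar h)\le U^*-2$ for large $R$.

Write $\Delta(h)=U(\bar h)-U(h)$. Call a bounded measurable function $e$ \emph{$\delta$-small} if
\[
\|e\|_2\le\delta\qquad\text{and}\qquad\int_{\{|e|>\delta\}}e^2\,ds\le\delta\|e\|_2^2 .
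\]

\begin{lemma}\label{lem_local}
(a) On uniformly bounded sets of policies, $h\mapsto U(h)$ and $h\mapsto\mu_h\in L^1$ are Lipschitz for the $L^1$ distance.

(b) There are $\delta>0$ and $0<c_1\le C_1$ such that every $\delta$-small $e$ satisfies
\begin{align}
c_1\|e\|_2^2&\le-\langle\mu_{\bar h+e},e\rangle\le C_1\|e\|_2^2,\label{eq_radial}\\
c_1\|e\|_2^2&\le2\Delta(\bar h+e)\le C_1\|e\|_2^2.\label{eq_well}
\end{align}
In particular, $\bar h$ is a strict local maximum of $U$ in $L^\infty$.
\end{lemma}
\begin{proof}
For two policies $h$ and $g$ we have
\[
V_h-V_g=[q_g(h)-q_g(g)]+(q_h-q_g)(h).
\]
Integrating against $\varphi(\cdot-y)$ gives
\[
(1-\gamma)\sup_\cY|W_h-W_g|\le\|\varphi\|_\infty\|q_g(h)-q_g(g)\|_1 .
\]
Differentiating the Gaussian density in the definition of $q_h$ then gives
\begin{equation}\label{eq_qdiff}
\|q_h'-q_g'\|_\infty\le C\|q_g(h)-q_g(g)\|_1 .
\end{equation}
With Lemma \ref{lem_smooth}(a), this proves the claim about $\mu_h$. The claim about $U$ follows because $\mu_h$ is uniformly bounded.

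For (b), take $g=\bar h$ and $h=\bar h+e$. Since $q_{\bar h}'(\bar h)=0$ and $q_{\bar h}''$ is bounded, the right side of \eqref{eq_qdiff} is at most $C\|e\|_2^2$. Hence
\[
\langle\mu_h,e\rangle=\int_\cS\rho_h\,q_{\bar h}'(\bar h+e)\,e\,ds+O(\|e\|_2^3).
\]
The product $q_{\bar h}'(\bar h+e)e$ is bounded in absolute value by $Ce^2$. For small $\delta$, it is at most $-2e^2$ where $|e|\le\delta$. As $c\le\rho_h\le C$, \eqref{eq_radial} follows for small $\delta$. If $e$ is $\delta$-small, so is $te$ for $t\in[0,1]$. Integrating along this segment gives \eqref{eq_well}.
\end{proof}

For a universal kernel, $\bar h$ is the $L^1$ limit of a uniformly bounded sequence in $\cH$. Since $\|\nabla U(h)\|_\cH\le\|\mu_h\|_1$, Lemma \ref{lem_local}(a) proves Theorem \ref{thm_trap}(a).

\subsection{A chain of finite-dimensional traps}

\begin{lemma}\label{lem_chain}
There are finite-dimensional spaces $E_1\subset E_2\subset\cdots$ of smooth functions whose union contains all polynomials, compact sets $\cT_j\subset E_j$, and numbers $\Delta_j>0$, such that with $O_j=\{h\in\cT_j:\Delta(h)<\Delta_j\}$:

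(a) $\Delta>-1$ on $\cT_j$, and $\Delta>3\Delta_j/2$ on the boundary of $\cT_j$ in $E_j$. In particular, $O_j$ is open in $E_j$.

(b) $O_1$ is nonempty, and every critical point of $U|_{E_j}$ in $\cT_j$ belongs to $O_{j+1}$.
\end{lemma}
\begin{proof}
Put $X=2\sqrt{C_1/c_1}\ge2$. Choose a bounded function $D$, supported within distance $\ell$ of the endpoints of $I$, such that $\bar h+D$ is smooth and
\begin{equation}\label{eq_ramp}
\int_{\{|D|>\delta/(4X)\}}D^2\,ds\le\frac\delta8\|D\|_2^2 .
\end{equation}
To achieve this, let $|D|$ fall quickly to $\delta/(8X)$ and stay there on most of its support. We fix the profile at each endpoint and vary $\ell$ by rescaling. This preserves \eqref{eq_ramp}, and makes $\|D\|_2$ proportional to $\sqrt\ell$.

\emph{Step 1.} Let $F$ be spanned by $\bar h$ and finitely many smooth functions. We claim that, for small $\ell$, every $e\in F+\spn\{D\}$ with $\|e\|_2\le X\|D\|_2$ is $\delta$-small.

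Write $e=v+tD$ with $v\in F$. Norms on $F$ are equivalent, and the support of $D$ has measure at most $4\ell$. So for small $\ell$ we have $|\langle v,D\rangle|\le\|v\|_2\|D\|_2/2$, and hence
\[
\|v\|_2^2+t^2\|D\|_2^2\le2\|e\|_2^2 .
\]
It follows that $|t|\le2X$ and, for small $\ell$, that $\|v\|_\infty\le\delta/2$ and $\|e\|_2\le\delta$. Thus $|e|>\delta$ only where $|D|>\delta/(4X)$. The integral of $e^2$ over that set is at most $8\ell\|v\|_\infty^2+\delta t^2\|D\|_2^2/4$. For small $\ell$ this is at most $\delta\|e\|_2^2$, which proves the claim.

\emph{Step 2.} We choose widths $\ell_1,\ell_2,\dots$ successively, each small in terms of the earlier ones. Let $D_j$ have width $\ell_j$, and put $d_j=\|D_j\|_2$, $g_j=\bar h+D_j$ and $\Delta_j=C_1d_j^2$. Define
\begin{align*}
L_j&=\spn\{1,s,\dots,s^j,g_1,\dots,g_j\},\\
E_j&=L_j+\spn\{g_{j+1}\},\qquad F_j=L_j+\spn\{\bar h\},\\
B_j&=\{e\in F_j:\|e\|_2\le Xd_j\}.
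\end{align*}
The space $F_j$ is spanned by $D_j$ and a space that does not depend on $\ell_j$. By Step 1, all elements of $B_j$ are $\delta$-small once $\ell_j$ is small.

Let $\Pi_j:F_j\to E_j$ be the linear map that fixes $L_j$ and sends $\bar h$ to $g_{j+1}$. Since $\bar h$ is at positive $L^2$ distance from $L_j$, this map is bijective for small $\ell_{j+1}$. Set $\cT_j=\Pi_j(\bar h+B_j)$.

In the following estimates, the implied constants depend on $\ell_1,\dots,\ell_j$ but not on $\ell_{j+1}$. For $v\in F_j$, the difference $\Pi_jv-v$ is a multiple of $D_{j+1}$ with coefficient $O(\|v\|_2)$. For $e\in B_j$ and $h=\Pi_j(\bar h+e)$, Lemma \ref{lem_local}(a) therefore gives
\begin{align*}
\Delta(h)&=\Delta(\bar h+e)+O(\ell_{j+1}),\\
\langle\mu_h,\Pi_je\rangle&=\langle\mu_{\bar h+e},e\rangle+O(\ell_{j+1}\|e\|_2).
\end{align*}
By \eqref{eq_well}, $\Delta(\bar h+e)$ is nonnegative on $B_j$ and at least $2\Delta_j$ on its boundary. This proves (a) for small $\ell_{j+1}$.

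\emph{Step 3.} Suppose $h\in L_j$ and $\|h-\bar h\|_2<\sqrt2\,d_j$. Then $h-\bar h\in B_j$ and $\Pi_jh=h$, so $h\in O_j$ by \eqref{eq_well}. In particular $g_1\in O_1$.

Now let $h=\Pi_j(\bar h+e)\in\cT_j$ be a critical point of $U|_{E_j}$. Then $\langle\mu_h,\Pi_je\rangle=0$, so \eqref{eq_radial} gives $\|e\|_2=O(\ell_{j+1})$. Since $h=g_{j+1}+\Pi_je$ and $d_{j+1}$ has order $\sqrt{\ell_{j+1}}$,
\[
\|h-\bar h\|_2\le d_{j+1}+O(\ell_{j+1})<\sqrt2\,d_{j+1}
\]
for small $\ell_{j+1}$. As $E_j\subset L_{j+1}$, we conclude that $h\in O_{j+1}$.
\end{proof}

\subsection{Choice of the kernel}

Take $h_0\in O_1$. Let $k_j(s,s')$ be the sum of $\psi(s)\psi(s')$ over a basis $\{\psi\}$ of $E_j$. We choose weights $\beta_j>0$ with $\beta_j\|k_j\|_{C^j}\le2^{-j}$, and set
\[
\kappa_j=\sum_{i\le j}\beta_ik_i,\qquad\kappa=\sum_{i\ge1}\beta_ik_i .
\]
The RKHS of $\kappa_j$ is $E_j$. The kernel $\kappa$ is infinitely differentiable, and it is universal because its RKHS contains every $E_j$.

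First run the algorithm with $\kappa_j$, and suppose that it is in $O_j$ at a stopping time not smaller than $m$. We claim that it then stays in $\cT_j$ forever, except with conditional probability at most $\Gamma_j\sum_{k\ge m}\alpha_k^2$, where $\Gamma_j$ does not depend on the weights.

Indeed, the compact set $\{h\in\cT_j:\Delta(h)\le5\Delta_j/4\}$ is at positive uniform distance from $E_j\setminus\cT_j$, and $N_k$ is bounded until the exit time. Apply Doob's and Markov's inequalities with \eqref{eq_errors}. Outside an event of the stated probability, every step up to the exit is shorter than that distance, and all partial sums of $m_k+\zeta_k$ exceed $-\Delta_j/4$. By \eqref{eq_ascent} and induction, the iterates then never leave the compact set.

If the iterates stay in $\cT_j$, Lemma \ref{lem_sa} and compactness show that they almost surely accumulate at a critical point of $U|_{E_j}$. By Lemma \ref{lem_chain} they then visit $O_{j+1}$ infinitely often.

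Choose $n_j\to\infty$ with $\Gamma_j\sum_{k\ge n_j}\alpha_k^2\le\epsilon2^{-j-1}$, and let $P_j=1-\epsilon+\epsilon2^{-j}$. We select the weights inductively so that, for each $j\ge1$:
\begin{quote}
$(*_j)$ Under $\kappa_{j-1}$, the iterates visit $O_j$ at some time $k\ge n_j$ with probability greater than $P_j$.
\end{quote}
Statement $(*_1)$ holds because the iterates are constant under $\kappa_0=0$.

Assume $(*_j)$. Then the visit occurs in some finite window $[n_j,n_j']$ with probability greater than $P_j$. Fix all the random inputs of the algorithm. Since $f$ and $r$ are continuous, the first $n_j'$ iterates depend continuously on the kernel in the uniform norms. This has two consequences.

First, $O_j$ is open in $E_j$, so for small $\beta_j$ the visit still has probability greater than $P_j$ under $\kappa_j$. The claim above then gives $(*_{j+1})$, because $P_j-\epsilon2^{-j-1}=P_{j+1}$.

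Second, $\Delta>-1$ on $O_j$. So under every kernel uniformly close enough to $\kappa_{j-1}$,
\begin{equation}\label{eq_window}
P\big(\Delta(h_k)>-1\text{ for some }k\in[n_j,n_j']\big)>1-\epsilon .
\end{equation}
We take $\beta_j,\beta_{j+1},\dots$ small enough that $\kappa$ is this close. In total, each weight is subject to finitely many upper bounds.

Under $\kappa$, inequality \eqref{eq_window} holds for every $j$. So with probability at least $1-\epsilon$, we have $\Delta(h_k)>-1$ infinitely often. By Lemma \ref{lem_sa}, $U(h_k)$ converges, and on this event its limit is at most $U(\bar h)+1\le U^*-1$. This proves Theorem \ref{thm_trap}(b). \hfill$\square$

\section{Conclusion}

Two universal kernels approximate the same policies, yet they can lead policy gradient ascent to different rewards. For the systems of Assumption \ref{as_model}, a kernel with exponential spectrum enforces the adjoint equation in the limit, although the algorithm never computes a costate. Under Assumption \ref{as_concave} this gives almost sure convergence to the optimal reward, even in the presence of spurious local maxima.

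We have not proved a rate of convergence. We also do not know whether Theorem \ref{thm_global} holds for the pure Gaussian kernel used in the experiments of \cite{source}, for which our argument cannot localize inner variations.

\appendix

This appendix collects the estimates on the objective and on the kernel that were used above.

\begin{lemma}\label{lem_smooth}
Let Assumption \ref{as_model} hold.

(a) The functions $\rho_h$ form a relatively compact subset of $C^1(\cS)$. They satisfy $\rho_h\ge p_0$ and $\|\rho_h-\rho_g\|_\infty\le C\|h-g\|_1$.

(b) With $N=1+\|h\|_\infty$, we have $\|\mu_h\|_\infty\le CN^2$ and
\[
|U(h+v)-U(h)-\langle\mu_h,v\rangle|\le C(N+\|v\|_\infty)^2\|v\|_\infty^2 .
\]
\end{lemma}
\begin{proof}
We have $\rho_h=p_0+\sum_t\gamma^{t+1}\E\,\varphi(\cdot-y_t)$. Since $\varphi$ and $\nabla\varphi$ are bounded and uniformly continuous, compactness follows from the Arzel\`a--Ascoli theorem.

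The transition density $P(s'|s,u)=\E\,\varphi(s'-f(s,u+z))$ is bounded and uniformly Lipschitz in $u$, and
\[
\rho_h=p_0+\gamma\int_\cS P(\cdot|s,h(s))\rho_h(s)\,ds .
\]
Subtracting the same identity for $g$ gives $(1-\gamma)\|\rho_h-\rho_g\|_1\le C\|h-g\|_1$. Using the identities once more gives the uniform bound.

For (b), note that $|W_h|\le CN^2$. Differentiating the Gaussian density bounds the first two derivatives of $q_h(s,\cdot)$ at $u$ by $C(N^2+|u|^2)$. Telescoping $V_h$ along a trajectory of $h+v$ gives the performance difference identity \cite{kakade}
\[
U(h+v)-U(h)=\int_\cS\rho_{h+v}\big[q_h(s,h+v)-q_h(s,h)\big]ds .
\]
Expand the bracket to second order, and use (a) to replace $\rho_{h+v}$ by $\rho_h$ in the linear term.
\end{proof}

\begin{lemma}\label{lem_level}
Let Assumption \ref{as_model} hold. For every $L$ there is a constant $C$ such that every policy with $U(h)\ge-L$ satisfies
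\[
\|V_h\|_1+\|\partial_sq_h\|_\infty+\|\mu_h\|_1\le C .
\]
\end{lemma}
\begin{proof}
Let $r_h(s)=\E\,r(s,h(s)+z)$. By Jensen's inequality, $r_h\le C_0-c|h|$ for a constant $C_0$. We have $U(h)=\int\rho_hr_h$, $\int\rho_h=1/(1-\gamma)$ and $\rho_h\ge\min p_0>0$. So the nonnegative function $C_0-r_h$ has bounded integral, and $\|r_h\|_1+\|h\|_1\le C$.

Bellman's equation gives $|V_h|\le|r_h|+\gamma\sup_\cY|W_h|$, and hence $(1-\gamma)\sup_\cY|W_h|\le\|\varphi\|_\infty\|r_h\|_1$. This bounds $\|V_h\|_1$. By \eqref{eq_W}, $W_h$ and $\nabla W_h$ are then bounded. It follows that $|\partial_sq_h|\le C$ and $|\partial_uq_h(s,u)|\le C(1+|u|)$. The last bound gives $\|\mu_h\|_1\le C(1+\|h\|_1)$.
\end{proof}

\begin{lemma}\label{lem_kernel}
Let Assumption \ref{as_kernel} hold.

(a) The space $\cH$ embeds continuously in $C^1(\cS;\R^p)$.

(b) The kernel is universal. If $\psi$ is a polynomial times $e^{-|s|^2}$, multiplication by $\psi$ is bounded on $\cH$.

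(c) For $\mu\in L^1(\cS;\R^p)$, $\tau\ge1$ and $1\le i\le n$,
\[
\|\partial_iK\mu\|_\cH\le C\big(\|K\mu\|_\cH\log\tau+\|\mu\|_1/\tau\big).
\]
\end{lemma}
\begin{proof}
It suffices to treat one coordinate, and we may complexify. The RKHS of $\kappa$ on $\R^n$ consists of the functions $g(s)=\int e^{i\omega^\top s}\hat g(\omega)\,d\omega$ with $\|g\|^2=\int|\hat g|^2/\nu<\infty$. By the Cauchy--Schwarz inequality, $\int|\hat g|e^{c|\omega|/2}\le C\|g\|$. These functions are therefore real analytic, so restriction to $\cS$ is injective and identifies this space isometrically with $\cH$. The same bound proves (a).

By \eqref{eq_shift}, $\nu(\omega)\ge ce^{-C|\omega|}$, while $\hat\psi$ has Gaussian decay. So the functions $e^{i\omega^\top s}\psi(s)$ with $|\omega|\le1$ lie in $\cH$ and have bounded norms. The case $\omega=0$ and the Weierstrass theorem give universality.

Split $g=g_0+g_1$, where $\hat g_0$ is the restriction of $\hat g$ to $|\omega|<1$. Since $\int|\hat g_0|\le\|g\|_\cH$, the preceding bound gives $\|\psi g_0\|_\cH\le C\|g\|_\cH$. By \eqref{eq_shift}, $\|e^{i\theta^\top s}g_1\|_\cH\le Ce^{C|\theta|}\|g\|_\cH$. Integrating against $|\hat\psi(\theta)|$ bounds $\|\psi g_1\|_\cH$ and proves (b).

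For $x=K\mu$ we have $|\hat x|\le\nu\|\mu\|_1$. Splitting the frequencies at $|\omega|=\Omega$ gives
\begin{align*}
\|\partial_ix\|_\cH^2&\le\Omega^2\|x\|_\cH^2+\|\mu\|_1^2\int_{|\omega|>\Omega}|\omega|^2\nu(\omega)\,d\omega\\
&\le\Omega^2\|x\|_\cH^2+C\|\mu\|_1^2e^{-c\Omega/2},
\end{align*}
where $c$ is the constant of Assumption \ref{as_kernel}. Taking $\Omega=(4/c)\log\tau$ proves (c).
\end{proof}

\end{document}
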